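\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tv}[1]{\Vert #1\Vert_{TV}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Centralized Coding Theorems for Generalized Common Informations:\\
A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two generalized common informations, the approximate and exact
information-correlation functions, were introduced by Yu, Li, and Chen. For
memoryless sources on finite alphabets, they identified these functions with
the optimal rates of centralized private sources synthesis and centralized
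common information extraction. We give a simpler, self-contained proof. A
coupling turns every generator into an extractor with the same message
distribution. One code and one converse therefore settle both approximate
problems, and the converse only has to treat an exactly i.i.d.\ source. The
facts needed about maximal correlation all come from one quadratic form. As
in the original proof, the smoothing parameter of the weak privacy constraint
is allowed to vanish with the blocklength. The same argument extends the two
approximate results to Polish alphabets.
\end{abstract}

\section{Introduction}

The common part of two correlated sources $X,Y$ has been quantified in several
ways. G\'acs and K\"orner \cite{GK} measured the randomness that can be
extracted from each source separately. Wyner \cite{Wyner} measured the shared
randomness needed to generate the sources approximately at two terminals, and
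obtained
\begin{equation}
C_W(X;Y)=\inf_{P_{U|XY}:\,X\to U\to Y}I(XY;U).
\end{equation}
Kumar, Li, and El Gamal \cite{KLG} asked for exact generation instead.

Yu, Li, and Chen \cite{YLC} connected these notions by relaxing the Markov
chain to a bound $\rho_m(X;Y|U)\le\beta$ on the conditional maximal
correlation. This gives an approximate common information $C_\beta$ and an
exact one $K_\beta$. Their main result \cite[Thms.~4, 5, 8, 9]{YLC} concerns
the centralized synthesis (PSS) and extraction (CIE) problems recalled below.
For finite alphabets and $\beta\in[0,1]$, it states that
\begin{equation}\label{eq:main}
R_{PSS}(\beta)=R_{CIE}(\beta)=C_\beta(X;Y),\qquad
R^{(E)}_{PSS}(\beta)=R^{(E)}_{CIE}(\beta)=K_\beta(X;Y).
\end{equation}
Here $R_{CIE}$ has the meaning given to it in their proof; see
Remark~\ref{rem:weak}. The function $C_\beta$ reappears in \cite{Yu,YT}, but
we know of no other proof of \eqref{eq:main}.

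The substance of \eqref{eq:main} is its first half. In \cite{YLC}, each of the
two problems receives its own achievability proof and its own converse. These
draw on a singular value characterization of $\rho_m$, Witsenhausen's
tensorization theorem \cite{Wit75}, the soft-covering lemma
\cite{Wyner,Cuff}, a likelihood encoder, and continuity bounds for $n$-letter
entropies. Both converses also end at a source distribution that is only close
to the target, so they need a continuity property of $C_\beta$ that is not
proved there.

In this paper we prove \eqref{eq:main} without invoking any of these results.
The four arguments are replaced by the cycle
\begin{equation}\label{eq:cycle}
C_\beta(X;Y)\le R_{CIE}(\beta)\le R_{PSS}(\beta)\le C_\beta(X;Y).
\end{equation}
The middle inequality is a coupling that corrects the output of a generator and
leaves its message untouched. It makes the extraction code and the synthesis
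converse unnecessary. In the remaining converse the source is exactly i.i.d.,
so no two $n$-letter entropies have to be compared, and one compactness step
absorbs the smoothing. The last inequality takes one application of Jensen's
inequality and the law of large numbers. Typical sets, singular values, and
cardinality bounds do not appear.

The individual tools have earlier sources. The random code and the random
coordinate are Wyner's \cite{Wyner}, and are used in \cite{YLC}. The Jensen
step follows the technique of Yassaee, Aref, and Gohari \cite{YAG}, in a
fidelity form that we recall from Yassaee \cite{Yassaee}. Variance
decompositions were applied to tensorization by Beigi and Gohari \cite{BG}.
Viewing an auxiliary variable as a random distribution is classical
\cite{Wit76}, as is closing a converse by compactness
\cite[Lem.~VI.5]{Cuff}. For Wyner's problem, George, Hsieh, and Chitambar
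\cite{GHC} compared smoothing the target with smoothing the joint distribution.
Our contribution is the reduction \eqref{eq:cycle} and the short complete proof
that it permits.

Sections II and III define the quantities and prove four short lemmas. Sections
IV and V state the coding theorems and prove their exact versions, and Section
VI concludes. Appendix~\ref{app:main} proves \eqref{eq:cycle}.
Appendix~\ref{app:polish}, on which nothing else depends, treats Polish
alphabets.

\subsection{Notation and Preliminaries}

We write $Z=(X,Y)$ and $\cZ=\mathcal X\times\mathcal Y$. Source alphabets are
finite, except in Theorem~\ref{thm:polish} and its proof. The target pmf is
$p=P_{XY}$, its $n$-fold product is $p^n$, and $\mathcal P(\cZ)$ is the simplex
of pmfs on $\cZ$. Messages take values in countable sets, while the auxiliary
variable $U$ may take values in any measurable space. Logarithms are binary.
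Let
\[
\tv{P-Q}=\tfrac12\sum_z|P(z)-Q(z)|,\qquad F(P,Q)=\sum_z\sqrt{P(z)Q(z)}\le1 .
\]

\begin{property}\label{pr:basic}
The following standard facts will be used.
\begin{enumerate}
\item Passing to marginals does not increase total variation. If $A\sim P$ and
$B\sim Q$, then $\tv{P-Q}\le\mathbb P(A\ne B)$, with equality for some coupling.
\item $\tv{P-Q}\le\sqrt{1-F(P,Q)^2}$. (Apply the Cauchy--Schwarz inequality to
$\sum|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$.)
\item Any sequence of random elements of a compact metric space has a
subsequence that converges in distribution. If the terms eventually lie a.s.\
in a given closed set, so does the limit \cite{Billingsley}.
\end{enumerate}
\end{property}

\section{Conditional Maximal Correlation}

\subsection{Definition}

\begin{defn}[\cite{YLC}]
The conditional maximal correlation is
\begin{equation}
\rho_m(X;Y|U)=\sup_{f,g}
\frac{\E\cov(f,g|U)}{\sqrt{\E\var(f|U)\,\E\var(g|U)}},
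\end{equation}
where $f=f(X,U)$ and $g=g(Y,U)$ are real functions with finite expected
conditional variances, and $0/0=0$. Writing $\rho_{m,Q}$ for its value under a
distribution $Q$, the $\epsilon$-smooth version is
\begin{equation}
\widetilde\rho_m^{\,\epsilon}(X;Y|U)
=\inf_{Q:\,\tv{Q_{XYU}-P_{XYU}}\le\epsilon}\rho_{m,Q}(X;Y|U).
\end{equation}
\end{defn}

We will handle the constraint $\rho_m\le\beta$ through a quadratic form.

\begin{defn}
Let $\beta\ge0$ and let $q$ be a pmf on a product of two finite sets. For a
real function $f$ of the first component and $g$ of the second, put
\begin{equation}
\Lambda_q(f,g)=\beta\var_q(f)+\beta\var_q(g)-2\cov_q(f,g).
\end{equation}
We call $q$ \emph{$\beta$-private} if $\Lambda_q(f,g)\ge0$ for all $f,g$. The
set of $\beta$-private pmfs on $\cZ$ is denoted by $\cS_\beta$.
\end{defn}

Point masses are $\beta$-private for every $\beta$.

\subsection{Properties}

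The next two lemmas are known in other forms; see \cite[Lem.~2]{YLC},
\cite[Thm.~3]{Yu}, and \cite{Wit75}. With $\Lambda$ they have direct proofs.

\begin{lem}\label{lem:char}
(Pointwise characterization). $\rho_m(X;Y|U)\le\beta$ if and only if
$P_{XY|U}$ is $\beta$-private almost surely.
\end{lem}
\begin{IEEEproof}
Replace $(f,g)$ by $(tf,g/t)$ and use $\inf_{t>0}(t^2a+b/t^2)=2\sqrt{ab}$ for
$a,b\ge0$. This shows that $\rho_m(X;Y|U)\le\beta$ is equivalent to
\begin{equation}\label{eq:avg}
\E\,\Lambda_{P_{XY|U}}\big(f(\cdot,U),g(\cdot,U)\big)\ge0
\quad\text{for all }f,g,
\end{equation}
which proves the ``if'' part. Conversely, fix $f(x),g(y)$ and let
$B=\{u:\Lambda_{P_{XY|U=u}}(f,g)<0\}$. Applying \eqref{eq:avg} to
$f(x)1_B(u)$ and $g(y)1_B(u)$ gives $P_U(B)=0$. By continuity, it suffices to
test the countably many rational-valued pairs $f,g$.
\end{IEEEproof}

\begin{lem}\label{lem:closure}
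(Closure properties).
(a) $\cS_\beta$ is closed, grows with $\beta$, and equals
$\bigcap_{\gamma>\beta}\cS_\gamma$.
(b) If the pmf of $(X^n,Y^n)$ is $\beta$-private, so is that of each
$(X_i,Y_i)$.
(c) A product of $\beta$-private pmfs is $\beta$-private.
\end{lem}
\begin{IEEEproof}
Part (a) holds because $\Lambda_q(f,g)$ is continuous in $(q,\beta)$ and
nondecreasing in $\beta$. For (b), test with functions of $X_i$ and of $Y_i$.
For (c), it is enough to consider two independent pairs $(X_1,Y_1)\sim q_1$ and
$(X_2,Y_2)\sim q_2$. Let $\bar f(x)=\E f(x,X_2)$ and $\bar g(y)=\E g(y,Y_2)$.
The laws of total variance and covariance, conditioning on $(X_1,Y_1)$, give
\[
\Lambda_{q_1\otimes q_2}(f,g)
=\E\,\Lambda_{q_2}\big(f(X_1,\cdot),g(Y_1,\cdot)\big)
+\Lambda_{q_1}(\bar f,\bar g)\ge0 .
\]
\end{IEEEproof}

\section{Information-Correlation Functions}

\subsection{Definition}

\begin{defn}[\cite{YLC}]
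For $(X,Y)\sim p$, $(X^n,Y^n)\sim p^n$, and $\beta\in[0,1]$, let
\begin{align}
C_\beta(X;Y)&=\inf_{P_{U|XY}:\,\rho_m(X;Y|U)\le\beta}I(XY;U),\\
K_\beta(X;Y)&=\lim_{n\to\infty}\frac{k_n}{n},\qquad
k_n=\inf_{P_{U_n|X^nY^n}:\,\rho_m(X^n;Y^n|U_n)\le\beta}H(U_n),\label{eq:K}
\end{align}
where $U_n$ is discrete. We abbreviate these to $C_\beta$ and $K_\beta$.
\end{defn}

The choices $U=Z$ and $U_n=Z^n$ are feasible, so both infima are finite.

\subsection{Properties}

\begin{lem}\label{lem:limit}
(Existence of the limit). The limit in \eqref{eq:K} exists.
\end{lem}
\begin{IEEEproof}
Take feasible variables $U_n,U_l$ for two independent blocks. By Lemmas
\ref{lem:char} and \ref{lem:closure}(c), the pair $(U_n,U_l)$ is feasible for
the joined block. Hence $k_{n+l}\le k_n+k_l$, and a nonnegative subadditive
sequence divided by $n$ converges.
\end{IEEEproof}

An auxiliary variable enters $C_\beta$ only through the random pmf
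$\pi=P_{Z|U}$, which satisfies $\E\pi=p$ and $I(Z;U)=H(p)-\E H(\pi)$. The next
lemma says that little is gained if $\pi$ is only nearly private.

\begin{lem}\label{lem:stab}
(Stability). For every $c<C_\beta$ there is a $\delta>0$ such that any random
elements $\pi,\pi'$ of $\mathcal P(\cZ)$ with
\begin{equation}\label{eq:near}
\E\pi=p,\qquad \pi'\in\cS_{\beta+\delta}\ \text{a.s.},\qquad
\E\tv{\pi-\pi'}\le\delta
\end{equation}
satisfy $H(p)-\E H(\pi)>c$.
\end{lem}
\begin{IEEEproof}
Otherwise, take a counterexample $(\pi_k,\pi_k')$ for each $\delta=1/k$. Since
$\mathcal P(\cZ)^2$ is compact, a subsequence converges in distribution to some
$(\pi,\pi')$. Expectations of continuous functions converge, so $\E\pi=p$,
$\pi=\pi'$ a.s., and $H(p)-\E H(\pi)\le c$. For each $\gamma>\beta$, the closed
set $\cS_\gamma$ contains $\pi_k'$ a.s.\ for large $k$, and hence contains
$\pi'$ a.s. By Lemma~\ref{lem:closure}(a), $\pi\in\cS_\beta$ a.s.

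Now set $U=\pi$ and, given $U$, draw $Z$ from $\pi$. Then $Z\sim p$, and
$\rho_m(X;Y|U)\le\beta$ by Lemma~\ref{lem:char}. But $I(Z;U)\le c<C_\beta$, a
contradiction.
\end{IEEEproof}

\section{Private Sources Synthesis}

\subsection{Problem Setup}

\begin{defn}[\cite{YLC}]
A generator draws a message $M\sim Q_M$ and then outputs $Z^n=(X^n,Y^n)$
according to a channel $Q_{Z^n|M}$. The pair $(R,\beta)$ is \emph{approximately
achievable} if some sequence of generators satisfies
\begin{enumerate}
\item $\limsup_{n\to\infty}\frac1nH(M)\le R$;
\item $\rho_{m,Q}(X^n;Y^n|M)\le\beta$ for every $n$;
\item $\tv{Q_{Z^n}-p^n}\to0$.
\end{enumerate}
It is \emph{exactly achievable} if 3) can be strengthened to $Q_{Z^n}=p^n$ for
every $n$. The infima of the corresponding rates $R$ are $R_{PSS}(\beta)$ and
$R^{(E)}_{PSS}(\beta)$.
\end{defn}

\subsection{Main Result}

\begin{thm}\label{thm:pss}
For finite alphabets and $\beta\in[0,1]$, $R_{PSS}(\beta)=C_\beta(X;Y)$. Every
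rate above $C_\beta$ is achieved with a uniform message on a finite set.
\end{thm}

Appendix~\ref{app:main} proves this theorem together with
Theorem~\ref{thm:cie}.

\begin{thm}\label{thm:epss}
For finite alphabets and $\beta\in[0,1]$, $R^{(E)}_{PSS}(\beta)=K_\beta(X;Y)$.
\end{thm}
\begin{IEEEproof}
An exact generator satisfying 2) is the same thing as a joint distribution of
$(Z^n,M)$ that is feasible for $k_n$. So $H(M)\ge k_n$ always, and
$H(M)\le k_n+1$ can be attained. Divide by $n$ and use Lemma~\ref{lem:limit}.
\end{IEEEproof}

\begin{rem}
A pmf is $0$-private exactly when its two components are independent (test
with indicators and their negatives). The case $\beta=0$ therefore also gives
the distributed synthesis results \cite[Thms.~6, 7]{YLC}.
\end{rem}

\section{Common Information Extraction}

\subsection{Problem Setup}

\begin{defn}[\cite{YLC}]\label{def:cie}
An extractor is a channel $P_{M|Z^n}$ applied to $Z^n\sim p^n$. Consider
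sequences of extractors with $\limsup_{n\to\infty}\frac1nH(M)\le R$. The pair
$(R,\beta)$ is
\begin{enumerate}
\item \emph{weakly achievable} if some such sequence satisfies, for each
$\epsilon>0$, $\widetilde\rho_m^{\,\epsilon}(X^n;Y^n|M)\le\beta$ for all
sufficiently large $n$;
\item \emph{strongly achievable} if some such sequence satisfies
$\rho_m(X^n;Y^n|M)\le\beta$ for every $n$.
\end{enumerate}
The infima of the corresponding rates $R$ are $R_{CIE}(\beta)$ and
$R^{(E)}_{CIE}(\beta)$.
\end{defn}

\begin{rem}\label{rem:weak}
Condition 1) amounts to smoothing with some $\epsilon_n\to0$, which is the
condition used in the proof in \cite[App.~F]{YLC}. The definition printed there
asks for every $\epsilon$ and every $n$. Taken literally, that is strong
privacy. Indeed, as $\epsilon\to0$ with $n$ fixed, the smoothed conditional pmfs
converge to $P_{Z^n|M=m}$ whenever $P_M(m)>0$, and Lemmas \ref{lem:char} and
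\ref{lem:closure}(a) apply. The optimal rate under that reading is $K_\beta$, by
Theorem~\ref{thm:scie}. This can differ from $C_\beta$: one has $K_0>C_0$ for a
doubly symmetric binary source with crossover probability in $(0,\frac12)$
\cite{YTexact}.
\end{rem}

\subsection{Main Result}

\begin{thm}\label{thm:cie}
For finite alphabets and $\beta\in[0,1]$, $R_{CIE}(\beta)=C_\beta(X;Y)$. Every
rate above $C_\beta$ is achieved with a uniform message on a finite set.
\end{thm}

See Appendix~\ref{app:main} for the proof.

\begin{thm}\label{thm:scie}
For finite alphabets and $\beta\in[0,1]$, $R^{(E)}_{CIE}(\beta)=K_\beta(X;Y)$.
\end{thm}
\begin{IEEEproof}
The extractors with $\rho_m(X^n;Y^n|M)\le\beta$ are exactly the channels in the
definition of $k_n$. Conclude as for Theorem~\ref{thm:epss}.
\end{IEEEproof}

Since our converse involves no estimate that depends on the size of an
alphabet, the approximate results hold more generally.

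\begin{thm}\label{thm:polish}
Let $\mathcal X,\mathcal Y$ be Polish spaces, $p$ a Borel probability measure
on $\cZ$, and $\beta\in[0,1]$. With messages still taking countably many values,
$R_{PSS}(\beta)=R_{CIE}(\beta)=C_\beta(X;Y)$ as elements of $[0,\infty]$.
\end{thm}

\begin{rem}
Appendix~\ref{app:polish} gives the proof. The theorem covers the Gaussian
sources for which $C_\beta$ is evaluated in \cite[Thm.~2]{YLC}. For $\beta=0$,
the synthesis statement was obtained under regularity conditions by Yu and Tan
\cite{YTexact}.
\end{rem}

\section{Concluding Remarks}

We have reproved the four centralized coding theorems of \cite{YLC} and extended
the two approximate ones to Polish alphabets. The approximate problems are best
treated together. A code is easier to build for synthesis, where the conditional
distributions can be chosen freely. A converse is easier to prove for
extraction, where the source is exact. The coupling lets each problem supply its
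easier half. The extractor it produces observes both sources, so we make no
claim about the distributed extraction problem of \cite{YLC}.

\appendices

\section{Proof of Theorems \ref{thm:pss} and \ref{thm:cie}}\label{app:main}

We prove the three inequalities in \eqref{eq:cycle} from right to left.

\subsection{Achievability: $R_{PSS}(\beta)\le C_\beta$}\label{app:ach}

Let $R>C_\beta$, and choose $U$ with $\rho_m(X;Y|U)\le\beta$ and $I(Z;U)<R$. Put
$N=\lceil2^{nR}\rceil$. Draw a codebook of independent copies $U_i(m)$ of $U$,
for $1\le i\le n$ and $1\le m\le N$, and define
\[
W_m=\bigotimes_{i=1}^nP_{Z|U=U_i(m)},\qquad
\overline W=\frac1N\sum_{m=1}^NW_m .
\]
The $W_m$ are i.i.d.\ random pmfs with mean $p^n$. They are a.s.\
$\beta$-private by Lemmas \ref{lem:char} and \ref{lem:closure}(c). The generator
picks $M$ uniformly and samples from $W_M$. It has output pmf $\overline W$, and
it meets the privacy constraint by Lemma~\ref{lem:char}.

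To analyze $\overline W$, draw $Z^n$ from $W_1$ given the codebook, and let
$\ell=W_1(Z^n)/p^n(Z^n)$. Then
\begin{align}
\E F(\overline W,p^n)
&=\E\sum_{z^n:\,\overline W(z^n)>0}\ \frac1N\sum_{m=1}^NW_m(z^n)
\sqrt{\frac{p^n(z^n)}{\overline W(z^n)}}\nonumber\\
&=\E\left[\left(\frac{\overline W(Z^n)}{p^n(Z^n)}\right)^{-1/2}\right]
\label{eq:sym}\\
&\ge\E\left[\left(\frac{\ell}{N}+\frac{N-1}{N}\right)^{-1/2}\right].
\label{eq:jensen}
\end{align}
Here \eqref{eq:sym} uses the symmetry in $m$. Step \eqref{eq:jensen} is Jensen's
inequality for the convex function $t^{-1/2}$, conditionally on $(W_1,Z^n)$.
Under this conditioning $W_2,\dots,W_N$ still have mean $p^n$.

The pairs $(U_i(1),Z_i)$ are i.i.d.\ copies of $(U,Z)$. So $\log\ell$ is a sum of
$n$ i.i.d.\ integrable terms with mean $I(Z;U)<R$, and the law of large numbers
gives $\ell/N\to0$ in probability. By bounded convergence, the right side of
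\eqref{eq:jensen} tends to $1$. For each $n$, fix a codebook whose $W_m$ are all
$\beta$-private and for which $F(\overline W,p^n)$ is at least its mean.
Property~\ref{pr:basic} gives $\tv{\overline W-p^n}\to0$, while
$\frac1nH(M)=\frac1n\log N\to R$.

\subsection{Coupling: $R_{CIE}(\beta)\le R_{PSS}(\beta)$}\label{app:coup}

Take generators that approximately achieve $(R,\beta)$. Let
$(M,\hat Z^n)\sim Q$ be the message and the output, and put
$\epsilon_n=\tv{Q_{Z^n}-p^n}$. Draw $Z^n$ from $\hat Z^n$ through an optimal
coupling, so that $Z^n\sim p^n$ and $\mathbb P(Z^n\ne\hat Z^n)=\epsilon_n$. If
$P$ is the distribution of $(M,Z^n)$, then
\[
P_{Z^n}=p^n,\qquad P_M=Q_M,\qquad \tv{P-Q}\le\epsilon_n .
\]
Thus $P_{M|Z^n}$ is an extractor with the same message distribution, and
$\widetilde\rho_m^{\,\epsilon}(X^n;Y^n|M)\le\rho_{m,Q}(X^n;Y^n|M)\le\beta$ as
soon as $\epsilon_n\le\epsilon$. Hence $(R,\beta)$ is weakly achievable. A
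uniform message stays uniform.

\subsection{Converse: $C_\beta\le R_{CIE}(\beta)$}\label{app:conv}

Fix $c<C_\beta$ and take $\delta$ from Lemma~\ref{lem:stab}. It suffices to show
that, at any blocklength $n$, an extractor with
$\widetilde\rho_m^{\,\delta/2}(X^n;Y^n|M)\le\beta$ has $H(M)>nc$.

Let $P$ be its joint distribution of $(M,Z^n)$. Choose $Q$ with
$\tv{P-Q}\le\delta/2$ and $\rho_{m,Q}(X^n;Y^n|M)\le\beta+\delta$. Where
$Q_M(m)=0$, let $Q_{Z^n|M=m}$ be a point mass. Let $M\sim P_M$, and let $T$ be
independent of $M$ and uniform on $\{1,\dots,n\}$. On the event
$\{M=m,\,T=i\}$, define
\[
\pi=P_{Z_i|M=m},\qquad \pi'=Q_{Z_i|M=m}.
\]
Then $\E\pi=p$, and $\pi'\in\cS_{\beta+\delta}$ by Lemmas \ref{lem:char} and
\ref{lem:closure}(b). Also,
\[
\E\tv{\pi-\pi'}\le\tv{P_MP_{Z^n|M}-P_MQ_{Z^n|M}}
\le\tv{P-Q}+\tv{Q_M-P_M}\le\delta .
\]
So \eqref{eq:near} holds. Since $Z^n\sim p^n$ under $P$,
\begin{equation}\label{eq:conv}
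H(M)\ge I(Z^n;M)\ge nH(p)-\sum_{i=1}^nH(Z_i|M)
=n\big(H(p)-\E H(\pi)\big)>nc .
\end{equation}
This proves \eqref{eq:cycle}, and with it both theorems.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:polish}}\label{app:polish}

Give $\mathcal P(\cZ)$ the weak topology, in which it is Polish, and let
$\tv{P-Q}=\sup_A|P(A)-Q(A)|$. Parts 1) and 2) of Property~\ref{pr:basic} remain
valid, with $F$ defined through densities. We go through the steps that used
finiteness.

\emph{Privacy.} Define $\beta$-privacy using all square-integrable $f,g$. Bounded
continuous functions are dense in $L^2$ of each marginal, so it suffices to test
those. For such $f,g$, the map $q\mapsto\Lambda_q(f,g)$ is continuous. The
complement of $\cS_\beta$ is therefore a union of open sets
$\{q:\Lambda_q(f,g)<0\}$. Since $\mathcal P(\cZ)$ is second countable, countably
many of these already cover it. The corresponding pairs replace the
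rational-valued pairs in Lemma~\ref{lem:char}. The proof of
Lemma~\ref{lem:closure} is unchanged, with $f,g$ taken bounded in (c).

\emph{Achievability and coupling.} If $I(Z;U)<R<\infty$, the density
$r=dP_{UZ}/d(P_U\otimes p)$ exists, and $\log r(U,Z)$ is integrable with mean
$I(Z;U)$. Appendix~\ref{app:ach} applies with $W_m(z^n)/p^n(z^n)$ read as
$\prod_ir(U_i(m),z_i)$ and sums read as integrals. Appendix~\ref{app:coup} is
unchanged.

\emph{Stability.} We prove Lemma~\ref{lem:stab} with $\E D(\pi\Vert p)$ in place
of $H(p)-\E H(\pi)$. Take counterexamples $(\pi_k,\pi_k')$ as before. Given
$\eta>0$, choose compact sets $A_j\subseteq\cZ$ with $p(A_j^c)\le\eta4^{-j}$ for
$j\ge1$. Since $\E\pi_k=p$, Markov's inequality shows that, with probability at
least $1-\eta$, $\pi_k$ lies in
\[
\{q:\ q(A_j^c)\le2^{-j}\text{ for all }j\ge1\}.
\]
Prokhorov's theorem \cite{Billingsley} says that tight families of probability
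measures on a Polish space are relatively compact. It shows first that this
closed set is compact, and then that a subsequence of $\pi_k$ converges in
distribution to some $\pi$. Testing against bounded continuous functions gives
$\E\pi=p$. Total variation dominates the Prokhorov metric, so $\pi_k'$ has the
same limit along this subsequence, and $\pi\in\cS_\beta$ a.s.\ as before. The
map $q\mapsto D(q\Vert p)$ is nonnegative and weakly lower semicontinuous
\cite[Lem.~1.4.3]{DE}, so $\E D(\pi\Vert p)\le c$. Taking $U=\pi$ again gives
$I(Z;U)\le c<C_\beta$, a contradiction.

\emph{Converse.} The $Z_i$ are independent under $P$, so \eqref{eq:conv} becomes
\[
H(M)\ge I(Z^n;M)\ge\sum_{i=1}^nI(Z_i;M)=n\,\E D(\pi\Vert p)>nc .
\]
This holds for every real $c<C_\beta$, which also covers the case
$C_\beta=\infty$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than
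mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, no.~2,
pp.~149--162, 1973.

\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random
variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~163--179, 1975.

\bibitem{KLG} G. R. Kumar, C. T. Li, and A. El Gamal, ``Exact common
information,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~161--165.

\bibitem{YLC} L. Yu, H. Li, and C. W. Chen, ``Generalized common informations:
Measuring commonness by the conditional maximal correlation,''
arXiv:1610.09289, 2016.

\bibitem{Yu} L. Yu, ``On conditional correlations,'' arXiv:1811.03918, 2018.

\bibitem{YT} L. Yu and V. Y. F. Tan, ``Common information, noise stability, and
their extensions,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~19, no.~2,
pp.~107--389, 2022.

\bibitem{Wit75} H. S. Witsenhausen, ``On sequences of pairs of dependent random
variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.

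\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans.
Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.

\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for
deriving one-shot achievability results in network information theory,'' in
\emph{Proc. IEEE ISIT}, 2013.

\bibitem{Yassaee} M. H. Yassaee, ``One-shot achievability via fidelity,'' in
\emph{Proc. IEEE ISIT}, 2015.

\bibitem{BG} S. Beigi and A. Gohari, ``Monotone measures for non-local
correlations,'' arXiv:1409.3665, 2014.

\bibitem{Wit76} H. S. Witsenhausen, ``Values and bounds for the common
information of two discrete random variables,'' \emph{SIAM J. Appl. Math.},
vol.~31, no.~2, pp.~313--333, 1976.

\bibitem{GHC} I. George, M.-H. Hsieh, and E. Chitambar, ``One-shot distributed
source simulation: As quantum as it can get,'' arXiv:2301.04301, 2023.

\bibitem{Billingsley} P. Billingsley, \emph{Convergence of Probability
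Measures}, 2nd ed. Wiley, 1999.

\bibitem{YTexact} L. Yu and V. Y. F. Tan, ``On exact and $\infty$-R\'enyi common
informations,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp.~3366--3406,
2020.

\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the
Theory of Large Deviations}. Wiley, 1997.

\end{thebibliography}

\end{document}
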